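# Exact Simulation of Posterior Distributions by Dirichlet Weighting

Claude

*Autonomous unpublished manuscript*

**Abstract**

With right censored data and a Dirichlet prior, a posterior draw is obtained by giving gamma weights to the observations and to the prior and computing a product-limit estimator. We determine when a simulation of this kind is exact. Fix a finite set of possible observations, and apply to their Dirichlet weights any rule that does not otherwise depend on the sample. If the output has the posterior distribution for every sample, then, up to constant factors, the fitted likelihoods are the maximum likelihood estimates in a probability tree whose branching probabilities are each either known or free. Conversely, every such tree gives an exact simulation. No regularity is assumed. The proof describes all the factorizations of a Dirichlet vector into a coordinatewise product of two independent positive vectors. For censored data and a Dirichlet prior, weighting is exact for all samples if and only if no two censoring sets cross. We then consider smooth models on a finite sample space, with arbitrary priors, i.i.d. weights and smooth random penalties, under moment conditions. The best expected total variation error is of order $n^{-1/2}$ at a point where the model is curved. It is of order $n^{-1}$, for almost every sampling distribution, in a linear model that is not a tree.

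AMS MOS primary: 62F15; secondary: 62E10, 62F40, 62N01

Key words: Bayesian bootstrap, weighted likelihood, Dirichlet distribution, censoring, series-parallel matroid.

## 1 Introduction

The Bayesian bootstrap of Rubin (1981) replaces the empirical frequencies of a sample by Dirichlet weights. In the multinomial model these weights are a draw from a posterior distribution. The same holds in the model of Ferguson (1973) when the prior is represented by weighted pseudo-observations.

This property survives right censoring. Hjort (1991) and Lo (1993) gave Bayesian bootstraps for a non informative prior. Florens and Rolin (2001) showed that, under a Dirichlet prior, the posterior splits into independent Beta hazards and independent Dirichlet measures between the censoring times. Their algorithm can be read as follows: give each observation an exponential weight, add a gamma process for the prior, and maximize the weighted likelihood. It needs neither a Markov chain nor an importance correction. Arfè and Muliere (2020) give an approximate scheme for beta-Stacy priors.

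The recipe makes sense in any model, where it is the weighted likelihood bootstrap of Newton and Raftery (1994). It has been combined with general losses (Lyddon, Holmes and Walker (2019)), pseudo-observations (Fong, Lyddon and Holmes (2019)), penalties (Newton, Polson and Xu (2021), Pompe (2021)) and constraints (Rosen and Xu (2026)). Besides right censoring, the classical exact cases are the unconstrained multinomial and Markov chain models. Nested censoring has a similar conjugate structure (Dickey, Jiang and Kadane (1987), Dennis (1991)). Elsewhere the justification is asymptotic. We know of no result saying where the list of exact cases ends.

This paper completes the list. We fix an arbitrary finite set of possible observations, allow any rule that maps their Dirichlet weights to a parameter value, and ask that the output have the posterior distribution for all counts. This forces a probability tree with known and free branchings, Beta priors, and maximum likelihood (Theorem 3.3). In particular, the algorithm of Florens and Rolin extends to nested or disjoint censoring sets and to no others. The reason is a property of the Dirichlet distribution: its only factorizations into two independent positive vectors come from trees (Theorem 3.2). For smooth models on a finite sample space we also show that other i.i.d. weights and smooth random penalties, with finite moments, cannot restore exactness, and we find the best order of the error (Theorem 4.1).

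Several ingredients are known. The independence of the branching proportions of a Dirichlet vector is the neutrality of Connor and Mosimann (1969). Geiger and Heckerman (1997), among others, start from given independence relations and deduce the Dirichlet law; our problem is the reverse one. The link between likelihood equations and bounded regions of a hyperplane arrangement is due to Varchenko (1995), and identity (A.2) below is a form of the orthogonality of Bethe vectors (Varchenko (2006)). Arrangements with one bounded region are described by theorems of Zaslavsky (1975) and Brylawski (1971). Models with a rational maximum likelihood estimator were classified by Huh (2014) and Duarte, Marigliano and Sturmfels (2021); they form a strictly larger class than ours. Edgeworth expansions for random weighting appear in Weng (1989) and Pompe (2021).

Section 2 specifies the simulation and the models. Section 3 gives the classification and its consequences, Section 4 treats the error of inexact simulations, and Section 5 contains two examples. The main proofs are in the Appendix.

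## 2 Model Specification

Let $\Theta$ be a measurable parameter space. Each possible observation $x$ has a measurable likelihood $\ell_x(\theta)\in[0,\infty)$. It may be a density, a conditional density given covariates, or the probability of a censoring set. We fix a set $S$ of $k$ possible observations. The sample space itself may be infinite, and the $\ell_x$, $x\in S$, need not sum to one. A sample with values in $S$ is described by its counts $N\in\mathbb N^S$.

Products, quotients and logarithms of vectors are taken coordinatewise. We write $p^N=\prod_x p_x^{N_x}$, $\langle p,v\rangle=\sum_x p_xv_x$ and $\mathbf 1=(1,\dots,1)$. The open simplex of $\mathbb R^S$ is $\Delta$.

The simulation is specified by two assumptions.

- H1: The weights are $D\sim Di(a+N)$, where $a\in(0,\infty)^S$ is fixed.
- H2: The output $\theta^*$ is drawn from a transition probability $Q(D,\cdot)$ that does not depend on $N$.

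We call the simulation *exact* if there is a probability $\pi$ on $\Theta$ such that, for every $N\in\mathbb N^S$,

$$0<\int \ell^N d\pi<\infty \qquad\text{and}\qquad \theta^*\sim\frac{\ell(\theta)^N\,\pi(d\theta)}{\int \ell^N d\pi}. \tag{2.1}$$

The vector $a$ may consist of prior pseudo-counts. It may also be the counts of an initial sample, and $\pi$ is then the posterior given that sample; this covers improper priors. Assumption H2 includes weighted maximum likelihood, minimum distance and moment estimators, and randomized rules.

A *linear model* is a non empty set $P=A\cap\Delta$, where $A$ is an affine subspace of $\{p:\langle p,\mathbf 1\rangle=1\}$. Let $d$ be its dimension, $L$ its direction space, and $B$ a $k\times d$ matrix whose columns are a basis of $L$. Define

$$A^*=\{v:\langle p,v\rangle=1\ \text{ for all } p\in A\},\qquad V=A^*\cap(0,\infty)^S. \tag{2.2}$$

The set $V$ has dimension $k-d-1$ and contains $\mathbf 1$. For $v\in V$, the vector $pv$ is a probability that gives the same likelihood function as $p$. Thus $v$ plays the role of an ignorable censoring mechanism. The determinant of the Fisher information about $p$ under $pv$ is

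$$I(p,v)=\det\big(B^{\top}\mathrm{diag}(v/p)\,B\big). \tag{2.3}$$

**Lemma 2.1** *Let $P$ be a linear model.*

*(i) The map $(p,v)\mapsto pv$ is an analytic diffeomorphism of $P\times V$ onto $\Delta$. In its inverse $u\mapsto(\hat p(u),\hat v(u))$, the point $\hat p(u)$ is the unique maximizer of $\langle u,\log p\rangle$ on $P$.*

*(ii) Its Jacobian $J$ is a polynomial on $A\times A^*$. Wherever no $p_x$ vanishes, $J(p,v)$ is a fixed non zero multiple of $p^{\mathbf 1}I(p,v)$.*

*(iii) If $D\sim Di(m)$, then $(\hat p(D),\hat v(D))$ has a density proportional to $p^m\,v^{m-\mathbf 1}I(p,v)$.* ■

Proof: see Appendix A.1.

Now take a rooted binary tree whose leaves are the elements of $S$. For an internal node $e$, let $S_e'$ and $S_e''$ be the sets of leaves below its two children, and put

$$h_e(u)=\frac{u(S_e')}{u(S_e')+u(S_e'')},\qquad u\in\Delta. \tag{2.4}$$

Each $u_x$ is the product of the factors $h_e(u)$ or $1-h_e(u)$ along the path from the root to $x$. A *tree model* is obtained by prescribing $h_e\in(0,1)$ at some nodes, called *fixed*, and leaving it arbitrary in $(0,1)$ at the others, called *free*.

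Equivalently, one starts from a single outcome and repeatedly splits an outcome in two, in known or in unknown proportions. Both operations preserve linearity, so tree models are linear. The estimate $\hat p(u)$ has branching probability $h_e(u)$ at each free node. By neutrality, if $D\sim Di(m)$, the $h_e(D)$ are independent and

$$h_e(D)\sim Be[\,m(S_e'),\,m(S_e'')\,]. \tag{2.5}$$

## 3 Posterior Distributions Obtained by Weighting

We first characterize the tree models among the linear models. The *regions* of $A$ are the connected components of $\{p\in A: p_x\neq0 \text{ for all }x\}$.

**Proposition 3.1** *For a linear model $P$ the following statements are equivalent:*

*(i) $\hat p(D)\perp\!\!\!\perp\hat v(D)$ for some Dirichlet distribution of $D$;*

*(ii) on $P\times V$, $I(p,v)$ is a function of $p$ times a function of $v$;*

*(iii) $P$ is the only bounded region of $A$;*

*(iv) $P$ is a tree model.* ■

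Proof: see Appendix A.2.

Sharing the nodes of a tree between two groups writes a Dirichlet vector as a product of two independent vectors. There is no other way to do so.

**Theorem 3.2** *Let $X$ and $Y$ be independent random vectors in $(0,\infty)^S$ such that $D=XY$ has a Dirichlet distribution. Then there are a tree model on $S$ and a constant $c\in(0,\infty)^S$ such that, almost surely,*

$$cX=\hat p(D),\qquad Y/c=\hat v(D). \tag{3.1}$$

*Thus, up to constants, $X_x$ is the product of the branching proportions of $D$ at the free nodes above $x$, and $Y_x$ is their product at the fixed nodes.* ■

Our main result follows from this factorization theorem.

**Theorem 3.3** *Assume H1 and H2.*

*(i) If the simulation is exact, there are a tree model $P$ on $S$ and a constant $c\in(0,\infty)^S$ such that*

$$c\,\ell(\theta^*)=\hat p(D)\quad\text{almost surely.} \tag{3.2}$$

*Under the prior and under every posterior, $c\,\ell(\theta)$ belongs to $P$, and its free branching probabilities are independent with the laws (2.5), where $m=a+N$.*

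*(ii) Conversely, let $\Theta=P$ be a tree model, $\ell(p)=p/c$ and $\theta^*=\hat p(D)$. Then the simulation is exact for every $a$, with $\pi(dp)\propto p^aI(p,\mathbf 1)\,dp$.* ■

Both theorems are proved in Appendix A.3.

Neither linearity nor maximization is assumed in (i); both are consequences of Bayes' formula. A closed form estimator and a conjugate prior are not enough. The Hardy-Weinberg model and the independence model for a $2\times2$ table have both, but they contain no linear piece of full dimension. They therefore have no exact simulation for a prior with a density.

The theorem also limits the number of essentially different observations.

**Corollary 3.4** *Let $\Theta\subset\mathbb R^{d}$ be open and connected, and let the $\ell_x$ be real analytic. If a simulation satisfying H1 and H2 is exact for an absolutely continuous $\pi$, then the functions $\ell_x$, $x\in S$, fall into at most $2d+1$ proportionality classes.* ■

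Indeed, $c\,\ell(\theta)$ has a density on $P$ and lies in a smooth image of $\Theta$, so the tree has at most $d$ free nodes. On $P$, the coordinate $p_x$ is determined up to a constant by the last branch that leaves a free node on the path to $x$, if there is one. This gives at most $2d+1$ classes. The proportionality relations hold on a set of positive Lebesgue measure, and hence on all of $\Theta$.

We now return to censoring. Let $F$ have a Dirichlet process prior with finite parameter measure $\alpha$, in which we absorb the uncensored observations. Let $U_1,\dots,U_r$ be sets of positive $\alpha$-measure. Suppose that $N_j\ge1$ observations are only known to lie in $U_j$, so that the likelihood is $\prod_jF(U_j)^{N_j}$.

Let the $C_l$ be the cells of positive $\alpha$-measure in the partition generated by the $U_j$. The data do not affect the conditional distributions within the cells. The weighting algorithm draws the cell probabilities by maximizing

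$$\sum_l\gamma_l\log F(C_l)+\sum_j\gamma_j'\log F(U_j), \tag{3.3}$$

where the $\gamma_l$ and $\gamma'_j$ are independent standard gamma variables with shapes $\alpha(C_l)$ and $N_j$. Two sets $U,U'$ *cross* if $U\cap U'$, $U\setminus U'$ and $U'\setminus U$ all have positive $\alpha$-measure.

**Corollary 3.5** *The maximizer of (3.3) has the posterior distribution for all $N_1,\dots,N_r\ge1$ if and only if no two of the sets $U_j$ cross.* ■

Proof: see Appendix A.4.

When $\alpha$ has full support, $[0,c']$ and $(c,\infty]$ cross for $0<c<c'$. Exactness therefore fails for current status data and doubly censored data containing such a pair. It fails in the same way for partly overlapping intervals, and for incomparable quadrants in bivariate right censoring.

## 4 Accuracy of the simulation

One may hope to repair an inexact simulation by changing the law of the weights, adding a random penalty, or choosing the prior to fit. In this section $S$ is the whole sample space. The observations $x_1,\dots,x_n$ are i.i.d. with distribution $u_0\in\Delta$, and the model $M$ is a connected, relatively closed $C^\infty$ submanifold of $\Delta$ of dimension $d\ge1$. The output $p^*$ maximizes

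$$\sum_{1\le i\le n}w_i\log p_{x_i}+R(p),\qquad p\in M, \tag{4.1}$$

and is defined arbitrarily when there is no maximizer. We assume

- H3: The $w_i$ are i.i.d. and non negative, with mean one, variance $\sigma^2>0$ and finite moments of all orders.
- H4: $R$ is a random $C^\infty$ function on $M$. Its supremum has finite moments of all orders, as does the norm of each derivative (order zero included) on each compact set. The weights, $R$ and the data are independent, and the laws of $w_1$ and $R$ do not depend on $n$.
- H5: The prior is any $\sigma$-finite measure on $M$. It may depend on $n$ and $u_0$, but not on the data.

Gamma weighted pseudo-observations satisfy H4. So does an exponentially weighted logarithm of a smooth, positive, bounded prior density.

Let $d_n$ be the total variation distance, given the data, between the law of $p^*$ and the posterior. We put $d_n=1$ if the posterior is undefined.

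We say that $M$ is *curved* at a point if some second derivative of a local parametrization is not tangent to $M$ there. A model that is nowhere curved is linear. In a linear model every $u_0\in\Delta$ is correctly specified up to an ignorable mechanism, by Lemma 2.1.

**Theorem 4.1** *Assume H3 to H5.*

*(i) If $u_0\in M$ and $M$ is curved at $u_0$, then*

$$\liminf_n\, n^{1/2}E(d_n)>0. \tag{4.2}$$

*Exponential weights, $R=0$ and a fixed prior probability with a smooth positive density give $E(d_n)=O(n^{-1/2})$.*

*(ii) If $M$ is linear but is not a tree model, then, for all $u_0$ outside a Lebesgue null subset of $\Delta$ that depends only on $M$,*

$$\liminf_n\, n\,E(d_n)>0. \tag{4.3}$$

*For every $u_0$, exponential weights, $R=0$ and the prior $I(p,\hat v(u_0))\,dp$ give $E(d_n)=O(n^{-1})$.*

*(iii) If $M$ is a tree model, exponential weights, $R=0$ and the prior $I(p,\mathbf 1)\,dp$ give $d_n=0$ whenever all the counts are positive.* ■

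Proof: see Appendix A.5.

In particular, if a scheme (4.1) achieves $E(d_n)=o(n^{-1})$ for every $u_0$, then the model is a tree and exact simulation is available. The prior in (ii) is the square of Jeffreys' prior under the true censoring mechanism. The theorem does not cover data dependent weight distributions or importance corrections.

## 5 Example: Kaplan-Meier revisited

Under right censoring at times $t_1<\dots<t_r$, the tree is a ladder. A free node decides whether death occurs in $(t_{j-1},t_j]$. For a survivor, a fixed node then decides whether censoring occurs at $t_j$. The free branching proportions of $D$ are the hazards $H_j$ of Florens and Rolin (2001), and (2.5) gives their independent Beta laws. The proportions at the fixed nodes give the weighted Kaplan-Meier estimator of the censoring distribution.

One crossing destroys this structure. Take three cells with probabilities $f_1,f_2,f_3$ and a uniform prior. Observe one left censored duration in $\{1,2\}$ and one right censored duration in $\{2,3\}$. The five weights in (3.3) are then exponential. By Lemma 2.1 their normalized values can be written uniquely as

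$$\big(f_1(1-s),\ f_2(1-s-t),\ f_3(1-t),\ (1-f_3)s,\ (1-f_1)t\big), \tag{5.1}$$

where $f$ is the maximizer, $s,t>0$ and $s+t<1$. The Jacobian is

$$(1-s)(1-t)(1-f_1)(1-f_3)-st\,f_1f_3, \tag{5.2}$$

which does not factorize. The second bounded region is $\{f_2<0,\ f_1<1,\ f_3<1\}$.

On the triangle of $(s,t)$, the averages of $(1-s)(1-t)$ and $st$ are $5/12$ and $1/12$. Since $(1-f_1)(1-f_3)=f_2+f_1f_3$, we obtain Table 1.

| | Density relative to the prior | Mean of $f_2$ |
|---|---|---|
| Posterior | $\frac{12}{5}(f_2+f_1f_3)$ | $11/25$ |
| Weighting | $\frac12(5f_2+4f_1f_3)$ | $9/20$ |

Table 1: One left censored and one right censored observation

## Appendix

### A.1 Proof of Lemma 2.1

For $u\in\Delta$, the function $\langle u,\log p\rangle$ is strictly concave on $P$ and tends to $-\infty$ at its boundary. Its unique maximizer is characterized by $u/p\perp L$. Since $\langle p,u/p\rangle=1$, this condition means that $u/p\in V$. The product map is therefore bijective.

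Let the columns of $B^*$ be a basis of the direction space $L^*$ of $A^*$. The columns of $[B^*,\mathbf 1]$ are then a basis of $L^\perp$. The derivative of the product map has the columns of $\mathrm{diag}(v)B$ and $\mathrm{diag}(p)B^*$. Each of these sums to zero, whereas $pv$ sums to one. Up to a non zero constant,

$$J=\det[\mathrm{diag}(v)B,\ \mathrm{diag}(p)B^*,\ pv]=p^{\mathbf 1}\det[\mathrm{diag}(v/p)B,\ B^*,\ \mathbf 1],$$

where we used $v-\mathbf 1\in L^*$. Multiply the last matrix on the left by the constant invertible matrix $[B,B^*,\mathbf 1]^\top$. The result is block triangular, and its diagonal blocks are $B^\top\mathrm{diag}(v/p)B$ and a constant Gram matrix. This proves (ii).

As $I>0$ on $P\times V$, the inverse function theorem completes (i), and a change of variables gives (iii). ■

### A.2 Proof of Proposition 3.1

*(i) implies (ii).* This follows from the continuous positive density in Lemma 2.1 (iii).

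*(ii) implies (iii).* By (ii) and Lemma 2.1 (ii), the polynomial identity

$$J(p,v)\,J(p',v')=J(p,v')\,J(p',v) \tag{A.1}$$

holds on $(P\times V)^2$, and hence on $(A\times A^*)^2$.

Suppose that there is a second bounded region. Fix $u\in\Delta$ and put $p=\hat p(u)$, $v=u/p$. The function $\sum_xu_x\log|p'_x|$ attains a maximum at some point $p'$ of the second region, and $v'=u/p'$ belongs to $A^*$. Both $v/p$ and $v'/p'$ are positive vectors, so the left side of (A.1) is not zero. On the other hand, $p-p'$ is a non zero element of $L$, and

$$\mathrm{diag}(v'/p)\,(p-p')=v'-v\in L^\perp. \tag{A.2}$$

Hence $I(p,v')=0$, which contradicts (A.1).

*(iii) implies (iv).* We first show that, if $k\ge2$, there are distinct $x,y\in S$ satisfying one of the following:

(a) $p_x$ and $p_y$ are proportional on $A$;

(b) $L$ contains the difference of the $x$-th and $y$-th unit vectors.

If $d=0$, (a) is obvious. Let $d\ge1$, and let $\mathcal M$ be the matroid on $S\cup\{0\}$ of linear dependence among the functions $p_x$, $x\in S$, and $p_0\equiv1$ on $A$. These functions are non zero and span all the affine functions on $A$. We use two published results.

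- The number of bounded regions of $A$ equals Crapo's invariant $\beta(\mathcal M)$ (Zaslavsky (1975)).
- A matroid with at least two elements has $\beta=1$ if and only if it is *series-parallel*, that is, obtained from a two element circuit by series and parallel extensions (Brylawski (1971)).

Thus $\mathcal M$ is series-parallel. Call a two element circuit or cocircuit a *pair*. We claim that a series-parallel matroid with at least three elements has a pair avoiding any given element $0$.

With three elements, any two form a pair. With more, the last extension creates a pair, and we are done unless it has the form $\{0,z\}$. By duality we may assume that it is a circuit. The matroid with $z$ deleted is series-parallel, so by induction it has a pair avoiding $0$. If that pair is a circuit, it remains one when $z$ is restored. If it is a cocircuit, it also remains one, because the complementary hyperplane contains $0$ and therefore spans $z$. This proves the claim.

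A circuit $\{x,y\}\subset S$ gives (a). For a cocircuit $\{x,y\}\subset S$, the other functions, which include the constant, do not span the affine functions. Some non zero vector of $L$ therefore vanishes outside $\{x,y\}$. Its coordinates sum to zero, which gives (b).

Now merge $x$ and $y$ by adding their coordinates, and let $A^-$ be the image of $A$ and $P^-$ its positive part.

In case (a), merging is an affine bijection that preserves the regions, and $P$ is obtained from $P^-$ by a fixed split. In case (b), $A$ is the full inverse image of $A^-$, so $P$ is obtained from $P^-$ by a free split. Each bounded region of $A^-$ then lifts to a bounded region of $A$, on which $p_x$ and $p_y$ have the sign of their sum.

In both cases $P^-$ satisfies (iii). Induction on $k$ gives (iv).

*(iv) implies (i).* The vector $\hat p(D)$ is a function of the $h_e(D)$ at the free nodes, and $\hat v(D)=D/\hat p(D)$ is a function of those at the fixed nodes. They are independent by neutrality. ■

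### A.3 Proof of Theorems 3.2 and 3.3

For Theorem 3.2, take supports in $(0,\infty)^S$. By independence, $\langle X,Y\rangle=1$ holds on the whole product of the two supports. Choose $c$ in the support of $Y$. The support of $cX$ then lies in $\Delta$. Let $A$ be its affine hull and $P=A\cap\Delta$.

Almost surely $cX\in P$, $Y/c\in V$, and their product is $D$. Lemma 2.1 (i) gives (3.1). In particular $\hat p(D)\perp\!\!\!\perp\hat v(D)$, and $P$ is a tree model by Proposition 3.1.

For Theorem 3.3 (i), let $E_0$ refer to the joint law of $(D,\theta^*)$ when $N=0$. Under this law $\theta^*\sim\pi$. By H1 and H2, the joint law for counts $N$ has density $D^N/E_0(D^N)$ with respect to it. Comparing its $\theta^*$-marginal with (2.1), we find constants $b_N>0$ such that

$$E_0(D^N\mid\theta^*)=b_N\,\ell(\theta^*)^N\quad\text{a.s., for all }N\in\mathbb N^S. \tag{A.3}$$

The left side is positive, so $X=\ell(\theta^*)$ has positive coordinates. Put $Y=D/X$. Given $\theta^*$, the vector $Y$ is bounded, and by (A.3) its moments are the constants $b_N$. A law with compact support is determined by its moments. The conditional law of $Y$ therefore does not depend on $\theta^*$, and $X\perp\!\!\!\perp Y$.

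Theorem 3.2 gives (3.2) for $N=0$, and absolute continuity gives it for every $N$. The Beta laws follow from (2.5).

For (ii), Lemma 2.1 (iii) and Proposition 3.1 (ii) show that $\hat p(D)$ has density proportional to $p^{a+N}I(p,\mathbf 1)$. This is (2.1). ■

### A.4 Proof of Corollary 3.5

Let $S$ consist of the cells and the sets $U_j$. Put

$$c_{U_j}=\frac1{r+1},\qquad c_{C_l}=1-\frac{\#\{j:C_l\subset U_j\}}{r+1},\qquad p_x=c_xF(x).$$

As the cell probabilities range over the open simplex, $p$ ranges over a linear model $P$, and the maximizer of (3.3) corresponds to $\hat p(D)$.

Suppose that the algorithm is exact. Start from $N_1=\dots=N_r=1$, and apply the argument of (A.3) to further observations of the sets $U_j$ only. It shows that the coordinates $\hat v_{U_j}(D)$ are jointly independent of $\hat p(D)$. They determine the other coordinates, because

$$c_{C_l}v_{C_l}+\sum_{j:\,C_l\subset U_j}c_{U_j}v_{U_j}=1\qquad\text{on }A^*.$$

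Hence $P$ is a tree model by Proposition 3.1.

Conversely, let $P$ be a tree model, so that $I$ factorizes. Letting all the $v_{U_j}$ tend to zero shows that $I(p,\mathbf 1)$ is proportional to the multinomial information determinant $\prod_lF(C_l)^{-1}$. By Lemma 2.1 (iii), the maximizer has density proportional to

$$\prod_lF(C_l)^{\alpha(C_l)-1}\prod_jF(U_j)^{N_j},$$

which is the posterior density.

It remains to identify the tree models. In a model of the present form, condition (a) of Appendix A.2 says that two members of $S$ are the same union of cells. Condition (b) says that two cells are not separated by any other member of $S$, since a non zero signed measure of total mass zero charges at least two cells. In either case merging gives a model of the same form, and it neither creates nor removes crossings.

A tree model reduces to one leaf by such mergers, so it has no crossing. If there is no crossing and more than one leaf, a merger is always available. One merges duplicates first, and otherwise takes two cells in a minimal set containing several cells, or any two cells if there is no such set. The model is then a tree model. ■

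### A.5 Proof of Theorem 4.1

Part (iii) is the density formula at the end of Appendix A.3. Write $\varepsilon=n^{-1/2}$ and $u=N/n$.

In the linear case, multiplying $M$ by $\hat v(u_0)$ changes the likelihood only by a constant. The function $I$ is also unchanged when $V$ is divided by the same vector. We may therefore assume that $u_0\in M$ in both (i) and (ii).

Take a chart $p(\theta)$ with $p(0)=u_0$, affine if $M$ is linear, and put $t=\log p$. For $u$ near $u_0$, the function $\langle u,t\rangle$ has a unique maximizer $\theta(u)$ on $M$. It is smooth in $u$ and well separated, by the positivity of the Kullback-Leibler divergence. At $\theta(u)$ put

$$s_x=\nabla t_x,\qquad H=-\sum_xu_x\nabla^2t_x,\qquad K=\sum_xu_xs_xs_x^\top,\qquad \Omega=\sigma^2H^{-1}KH^{-1}.$$

Then

$$K-H=\sum_xu_x\,\frac{\nabla^2p_x}{p_x}. \tag{A.4}$$

This vanishes at $u=u_0$, and it vanishes identically in the linear case.

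**Upper bounds.** The event that $u$ lies outside a fixed neighbourhood of $u_0$ has exponentially small probability, so we work uniformly in such a neighbourhood.

For (i), complete $\theta(\cdot)$ to a local coordinate system on $\Delta$. The Dirichlet density in these coordinates and the posterior density both have the form $e^{nf}$ times a smooth positive function, where $f$ has a non degenerate maximum. By Laplace's method, the two laws of $\theta$ are within $O(\varepsilon)$ in total variation of $\mathcal N(\theta(u),\varepsilon^2\Omega)$ and $\mathcal N(\theta(u),\varepsilon^2H^{-1})$. Since $\sigma=1$, (A.4) gives $d_n=O(\varepsilon+|u-u_0|)$, whose expectation is $O(\varepsilon)$.

For (ii), the prior is now $I(p,\mathbf 1)\,dp$. By the Cauchy-Binet formula,

$$\frac{I(p,v)}{I(p,\mathbf 1)}=\sum_{G\subset S,\ |G|=d}\omega_G(p)\prod_{x\in G}v_x,$$

where the $\omega_G$ are smooth, non negative and sum to one. Let $\mu_G$ be the mean of $\prod_{x\in G}v_x$ under the probability proportional to $v^{N-\mathbf 1}dv$ on $V$. By Lemma 2.1 (iii), the density of $p^*$ relative to the posterior is proportional to $\chi(p)=\sum_G\omega_G(p)\mu_G$.

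The function $\langle u,\log v\rangle$ is maximized on $V$ at $\hat v(u)$. Laplace's method therefore gives $\mu_G=1+O(\delta)$, with $\delta=\varepsilon+|u-u_0|$. Hence $\chi=1+O(\delta)$ and

$$|\chi(p)-\chi(\hat p(u))|=\Big|\sum_G[\omega_G(p)-\omega_G(\hat p(u))]\,(\mu_G-1)\Big|\le C\delta\,|p-\hat p(u)|.$$

The posterior mean of $|p-\hat p(u)|$ is $O(\varepsilon)$. Thus $d_n=O(\delta\varepsilon)$ and $E(d_n)=O(\varepsilon^2)$.

**An expansion of the simulated law.** Let $\theta^*$ be the coordinate of $p^*$ and $Z=(\theta^*-\theta(u))/\varepsilon$. Let $\phi_\Omega$ be the density of $\mathcal N(0,\Omega)$, and let $\kappa$ be the third cumulant of $w_1$. We claim that there are polynomials $q_1(u,\cdot)$ and $q_2(u,\cdot)$, with coefficients smooth in $u$, such that

$$E[\varphi(Z)\mid N]=\int\varphi(y)\,\phi_\Omega(y)\,[1+\varepsilon q_1(u,y)+\varepsilon^2q_2(u,y)]\,dy+o(\varepsilon^2). \tag{A.5}$$

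This holds uniformly for $u$ near $u_0$, and for $C^\infty$ functions $\varphi$ with a common compact support and common bounds on their derivatives.

To see this, put $W_x=\varepsilon\sum_{i:\,x_i=x}(w_i-1)$. These variables are independent and centred, with variances $\sigma^2u_x$ and third cumulants $\varepsilon\kappa u_x$. Outside an event of probability $o(\varepsilon^2)$, the quantities $|W|$, $\sup R$ and the local $C^4$ norm of $R$ are at most $\varepsilon^{-1/10}$. The maximizer then lies in the chart and is the unique local solution of

$$\sum_x(u_x+\varepsilon W_x)\nabla t_x(\theta)+\varepsilon^2\nabla R(\theta)=0. \tag{A.6}$$

Solving by Taylor's formula gives $Z=Z_0+\varepsilon Z_1+\varepsilon^2Z_2+O(\varepsilon^{2.6})$, where $Z_0=H^{-1}\sum_xW_xs_x$. The terms $Z_1,Z_2$ are polynomials in $W$, $\nabla R(\theta(u))$ and $\nabla^2R(\theta(u))$, with coefficients smooth in $u$.

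Expand $\varphi(Z)$ about $Z_0$ to order $\varepsilon^2$ and integrate out $R$. What remains are expectations of smooth functions of $W$ whose derivatives have polynomial growth. For such functions of a normalized i.i.d. sum with all moments, the two term Edgeworth expansion has error $o(n^{-1})$, with no Cramér condition (Götze and Hipp (1978), Barbour (1986)). Apply this to each coordinate of $W$, condition the resulting Gaussian integrals on $Z_0$, and integrate by parts. This gives (A.5).

We need $q_1$ explicitly only when $M$ is linear and $\sigma=1$. Then $\Omega=H^{-1}$, and (A.6) gives

$$HZ_1=\sum_x\big[u_x(s_x^\top Z_0)-W_x\big]\,(s_x^\top Z_0)\,s_x+\nabla R(\theta(u)).$$

For Gaussian $W$ we have $E(W_x\mid Z_0)=u_xs_x^\top Z_0$, so the sum has conditional mean zero. Only the third cumulants of $Z_0$ and the shift $\rho=E\nabla R$ contribute:

$$q_1(u,y)=\frac\kappa6\sum_xu_x(s_x^\top y)^3+\Big[\frac\kappa2\,b(u)+\rho(\theta(u))\Big]^\top y. \tag{A.7}$$

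Here, by differentiation of (2.3),

$$b(u)=-\sum_xu_x\,(s_x^\top H^{-1}s_x)\,s_x=\nabla_\theta\log I(p(\theta),v)\Big|_{\theta=\theta(u),\ v=\hat v(u)}. \tag{A.8}$$

**Elimination of the prior.** Say that a sequence of count vectors has *type* $\xi$ if $(u-u_0)/\varepsilon\to\xi$, where $\langle\xi,\mathbf 1\rangle=0$. Then

$$\theta(u)/\varepsilon\to\zeta(\xi)=H^{-1}\sum_x\xi_xs_x,$$

the right side being evaluated at $u_0$. The linear map $\zeta$ is onto $\mathbb R^d$.

Use the common coordinate $z=\theta/\varepsilon$, and put $y=z-\theta(u)/\varepsilon$. Let $g_N(z)$ be the density appearing in (A.5), and let

$$\lambda_N(z)=\log g_N(z)-\langle N,t(\varepsilon z)\rangle .$$

Along a sequence of any type, uniformly on compact sets,

$$\nabla\lambda_N=(H-\Omega^{-1})\,y+\varepsilon\nabla_ye_1(u,y)+\varepsilon^2\nabla_ye_2(u,y)+O(\varepsilon^3), \tag{A.9}$$

where $e_1,e_2$ are polynomials in $y$ with coefficients smooth in $u$. When $M$ is linear and $\sigma=1$, the expansion of $\log(1+\varepsilon s_x^\top y)$ and (A.7) give

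$$e_1(u,y)=\frac{\kappa-2}6\sum_xu_x(s_x^\top y)^3+\Big[\frac\kappa2\,b(u)+\rho(\theta(u))\Big]^\top y. \tag{A.10}$$

**Lemma A.1** *Let $j\in\{0,1,2\}$, and suppose that $E(d_n)=o(\varepsilon^j)$ along a subsequence. Suppose also that, for all sequences $N,N'$ of two given types $\xi,\xi'$, the functions $\varepsilon^{-j}\nabla(\lambda_{N'}-\lambda_N)$ converge to $\psi$ uniformly on compact sets. Then $\psi=0$.*

*Proof.* By the central limit theorem, $(u-u_0)/\varepsilon$ falls in any given neighbourhood of $\xi$ or $\xi'$ with probability bounded away from zero. Markov's inequality and a diagonal argument give sequences $N,N'$ of these types along which $d_n=o(\varepsilon^j)$.

Whatever the prior, the posterior given $N'$ is $c_n\Lambda_n$ times the posterior given $N$, where $c_n$ is a constant and

$$\Lambda_n(z)=\exp\langle N'-N,\ t(\varepsilon z)-t(0)\rangle.$$

On compact sets $\Lambda_n$ converges, with all its derivatives, to a positive function. For a smooth, non negative, non zero $\varphi$ with compact support, (A.5) therefore gives

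$$\int\varphi\,g_{N'}-c_n\int\varphi\,\Lambda_n\,g_N=(1+c_n)\,o(\varepsilon^j).$$

Both integrals have positive limits, so $c_n$ is bounded.

Let $\Psi_n$ be $\varepsilon^{-j}(\lambda_{N'}-\lambda_N)$ minus its value at zero. It converges on compact sets to a function $\Psi$ with gradient $\psi$. We have $c_n\Lambda_ng_N=c'_n\,g_{N'}\exp(-\varepsilon^j\Psi_n)$ for some constant $c_n'$. Hence

$$c_n'\,\frac{\int\varphi\,g_{N'}\exp(-\varepsilon^j\Psi_n)}{\int\varphi\,g_{N'}}=1+o(\varepsilon^j).$$

Up to $o(1)$, the number $\varepsilon^{-j}\log c_n'$ thus lies between the minimum and the maximum of $\Psi$ on the support of $\varphi$. That support may be an arbitrarily small ball placed anywhere, so $\Psi$ is constant. ■

**Lower bounds.** Suppose that (4.2) or (4.3) fails. Lemma A.1 with $j=0$ and (A.9) give

$$(1-\sigma^{-2})\,H\,[\zeta(\xi')-\zeta(\xi)]=0\qquad\text{for all }\xi,\xi'.$$

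Therefore $\sigma=1$, and $H-\Omega^{-1}=HK^{-1}(K-H)$.

For (i), let $\eta\in\mathbb R^S$ be orthogonal to $u_0$ and to the tangent space of $M$ at $u_0$. Take $j=1$, $\xi=0$ and $\xi'=u_0\eta$, so that $\zeta(\xi')=0$. The terms $e_1$ in (A.9) cancel in the limit, and (A.4) gives

$$\psi(z)=\Big(\sum_x\eta_x\nabla^2p_x(0)\Big)z.$$

By Lemma A.1 this vanishes for every such $\eta$. Each second derivative of $p$ at $0$ thus lies in the span of $u_0$ and the tangent space. Its coordinates sum to zero, so it is tangent. This contradicts the curvature of $M$ at $u_0$.

For (ii), consider two conditions on $u_0$:

- the cubic form $\sum_xu_{0x}(s_x^\top y)^3$ is not identically zero in $y$;
- the mixed derivative $\partial_v\nabla_\theta\log I$ along $P\times V$ is not zero at $(\hat p(u_0),\hat v(u_0))$.

Both expressions are analytic in $u_0\in\Delta$, and both conditions are unaffected by our rescaling. If the second failed everywhere, $I$ would factorize on the convex set $P\times V$, and $M$ would be a tree model by Proposition 3.1. If the first failed everywhere, then $b\equiv0$, because $b$ is a contraction of the cubic form; by (A.8) the second would then fail everywhere too. Both conditions therefore hold outside a null set depending only on $M$. Take $u_0$ outside this set.

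Lemma A.1 with $j=1$, $\xi=0$ and arbitrary $\xi'$ shows that $\nabla_ye_1(u_0,\cdot)$ is invariant under translations. By (A.10) and the first condition, $\kappa=2$. Then (A.9) becomes

$$\nabla\lambda_N=\varepsilon\,[\,b(u)+\rho(\theta(u))\,]+\varepsilon^2\nabla_ye_2(u,y)+O(\varepsilon^3).$$

Finally take $j=2$, $\xi=0$ and $\xi'=u_0\eta$ with $\eta\in L^*$. Along the line $u_0(\mathbf 1+\tau\eta)$ the estimate $\theta(u)$ is constant and $\hat v(u)=\mathbf 1+\tau\eta$. The terms $\rho$ and $e_2$ therefore cancel in the limit. By (A.8), $\psi$ is the derivative of $\nabla_\theta\log I$ with respect to $v$ in the direction $\eta$. Lemma A.1 says that it vanishes for every $\eta\in L^*$, which contradicts the second condition. ■
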